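# Stochastic Prediction Equilibrium with Spillback: Existence, Uniqueness and Gridlock

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic prediction equilibrium, drivers choose their next road at every junction according to noisy traffic predictions. Graf, Harks and Markl proved existence and uniqueness of these equilibria for queues that occupy no space, and asked whether spillback can be incorporated. We develop such a theory for networks with finite storage, positive forward and backward wave times, and unbuffered junctions that share space in proportion to capacity. The model includes the cumulative form of the kinematic wave model with any concave, Lipschitz fundamental diagram.

We assume that predictions are causal, that they are Lipschitz in time and in the cumulative flows, and that predicted cost differences have bounded densities. A unique equilibrium then exists in every single-commodity network, for arbitrary inflow rates. The same holds for several commodities whose destinations coincide or have one incoming edge each, under two conditions on junctions with several incoming and several outgoing edges: inflow capacities cannot bind there, and every turn has probability bounded away from zero. Neither condition can be dropped. If inflow capacities cannot bind anywhere, the equilibrium also depends Lipschitz continuously on the demand.

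Finally, we consider one commodity guided by instantaneous travel times. In every network, sufficiently small noise rules out gridlock, whereas Gaussian noise of any fixed positive variance causes gridlock in some network with three nodes.

## 1 Introduction

Roads have finite length. Once a queue fills a road, it blocks the junction upstream and delays even drivers who are headed elsewhere. Such *spillback* is one of the main reasons why drivers consult navigation services and change their routes. Yet the mathematical theory of adaptive route choice has mostly been developed for models in which a road can hold any number of vehicles.

Graf, Harks and Markl [GHM24] introduced the *stochastic prediction equilibrium* (SPE), in which drivers re-plan at every node using noisy predictions. They showed that noise makes the routing behaviour single-valued and the equilibrium unique. Their physical model is an operator from edge inflows to edge outflows, and they leave open whether spillback can be accommodated [GHM24, Section 6].

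There are two obstacles. First, under spillback the outflow of an edge depends on where the drivers at its head want to go at that very moment. Hence the strict causality of the edge loading, on which the uniqueness theorem for SPE rests, is lost. Second, the junction dynamics jump whenever a queue empties or a road fills, and they can be ill-posed even when all routes are fixed [BY15]. Smoothing the route choice does not remove these jumps. We show that noise has a second effect: by sending some traffic from every incoming road to every outgoing road, it makes the storage constraints at a junction well-posed.

### 1.1 Our Contribution

We allow cycles, junctions of any degree and locally integrable network inflow rates. A *crossing* is a node with at least two incoming and at least two outgoing edges. A node is *ample* if the inflow capacities of its outgoing edges are too large to bind. The storage capacities of these edges may still bind.

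1. **Existence and uniqueness.** Suppose that the predictions are causal and Lipschitz and that predicted cost differences have bounded densities. Then every single-commodity network has a unique SPE with spillback. The same holds for several commodities if the destinations coincide or have one incoming edge each, all crossings are ample, and all turning probabilities at crossings are bounded away from zero (Theorems 3.1 and 4.2). If, in addition, all nodes are ample, the cumulative flows depend Lipschitz continuously on the cumulative demand.

2. **Necessity of the conditions on crossings.** Uniqueness can fail at an ample crossing at which some turn has probability zero. It can also fail at a crossing with positive turning probabilities that is not ample (Examples 3.9 and 3.10).

3. **Gridlock.** Consider one commodity guided by instantaneous travel times. Without noise, or with noise below a level that does not depend on the demand, every finite demand is delivered in the limit (Theorem 5.2 and Corollary 5.3). For Gaussian noise of any fixed positive variance, however, there is a network in which only a bounded amount of flow ever arrives, however large the initial rush (Example 5.4).

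The main work lies in the uniqueness proof. Edges may switch between empty, queued and full infinitely often in finite time, and the flow rates need not have bounded variation. We therefore compare two solutions through potential functions of their cumulative outflows, chosen so that these switches cannot increase them.

Section 2 introduces the model. Section 3 treats abstract routing operators, Section 4 applies the results to SPE, and Section 5 studies gridlock.

### 1.2 Related Work

**Adaptive route choice.** Graf, Harks and Sering [GHS20] proved that instantaneous dynamic equilibria (IDE) exist for point queues, and that they terminate if there is a single destination. General predictors were introduced in [GHKM23]. Bayen et al. [BKPS19] studied Lipschitz routing operators in the link delay model, and [GHM24] unified these approaches. None of these models has spillback. Kuwahara and Akamatsu [KA01] formulated instantaneous route choice with physical queues and gave a numerical method for it.

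**Spillback.** Our edge model is the cumulative description of kinematic waves [New93, Dag05] that underlies the link transmission model [YLI05, Jin15]. Our junction rule is the fair allocation rule of Sering and Vargas Koch [SVK19], who proved existence of single-commodity Nash flows with spillback. Versions of this rule appear in [Dag95, Jin15].

Han, Piccoli and Szeto [HPS16] proved well-posedness for networks of simple merges and diverges with constant turning ratios. Han, Piccoli and Friesz [HPF16] proved continuity of the path delays in such networks when routes are fixed at departure. Their lower bound on the supply is the model for our Lemma 3.4. Dovetta, Marconi and Spinolo [DMS21] obtained existence and uniqueness for fixed routes when every junction has one incoming road. For general junctions, Bressan and Yu [BY15] exhibited non-uniqueness, and Bressan and Nguyen [BN15] restored well-posedness by placing buffers inside the junctions. In these results, turning decisions do not react to the traffic.

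We know of no earlier uniqueness theorem for prediction-based routing with hard storage constraints. The use of polyhedral potentials for constrained dynamics goes back to work on the Skorokhod problem [DI91] and on processor sharing [DR98].

## 2 Model

Let $G=(V,E)$ be a finite directed graph without loops, and let $I$ be a finite set of commodities. As in [GHM24], commodity $i$ has a destination $t_i$ that is reachable from every node.

Flow enters through a finite set $O$ of *origin edges*. These have a head in $V$, no tail, and unlimited room for waiting. Commodity $i$ enters $e\in O$ at a non-negative, locally integrable rate $u_{e,i}$. We assume that $E$ and $O$ are non-empty. The sets of outgoing and incoming edges of $v$ are $\delta^+(v)\subseteq E$ and $\delta^-(v)\subseteq E\cup O$.

Every edge $e\in E\cup O$ has an *outflow capacity* $\nu_e^->0$. Every edge $e\in E$ also has an *inflow capacity* $\nu_e^+>0$, a *free-flow time* $\tau_e>0$ and a *backward wave time* $\omega_e>0$.

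**Notation 2.1.** Let $\underline\nu$ be the smallest of all capacities, and put
$$\bar\nu:=\sum_{e\in E\cup O}\nu_e^-,\qquad \lambda:=\underline\nu/\bar\nu\le\tfrac12,\qquad \alpha:=\min_{e\in E}\min\{\tau_e,\omega_e\}.$$
We write $x_+:=\max\{x,0\}$ and $x_-:=\max\{-x,0\}$.

A *flow* $f$ consists of non-negative, locally integrable inflow and outflow rates $f^+_{e,i}$ and $f^-_{e,i}$. They vanish at negative times, and their sums $f_e^\pm:=\sum_i f^\pm_{e,i}$ respect the capacities. Capital letters denote cumulative flows, for example $F^+_{e,i}(\theta)=\int_0^\theta f^+_{e,i}$ and $U_{e,i}(\theta)=\int_0^\theta u_{e,i}$. The distance between two flows until time $\theta$ is
$$\operatorname{dist}_\theta(f,\tilde f):=\max_{e,i,\pm}\ \sup_{s\le\theta}\,|F^\pm_{e,i}(s)-\tilde F^\pm_{e,i}(s)|.$$

We repeatedly use that two absolutely continuous functions have the same derivative almost everywhere on the set where they agree.

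### 2.1 Physical Flow Model

Each edge $e\in E$ comes with continuous functions $a_e:[\tau_e,\infty)\to\mathbb R_{\ge0}$ and $b_e:[\omega_e,\infty)\to\mathbb R_{\ge0}$ that satisfy $a_e(\tau_e)=0$ and
$$a_e(s)+b_e(s')\ge\nu_e^+\,(s+s')\qquad\text{for all }s\ge\tau_e,\ s'\ge\omega_e. \tag{1}$$
For a flow $f$, define
$$A_e(\theta):=\min_{s\ge\tau_e}\big(F_e^+(\theta-s)+a_e(s)\big),\qquad B_e(\theta):=\min_{s\ge\omega_e}\big(F_e^-(\theta-s)+b_e(s)\big).$$
The minima exist by (1), and both functions are non-decreasing and Lipschitz. The value $A_e(\theta)$ is the amount of flow that could have left $e$ by time $\theta$. The value $B_e(\theta)$ is the amount for which there has been room. For $e\in O$ we put $A_e:=F_e^+$.

We call $z_e:=A_e-F_e^-$ the *queue* of $e$. An edge $e\in E$ is *full* when $F_e^+=B_e$ and *saturated* when $f_e^+=\nu_e^+$.

**Example 2.2.** Two standard edge models have this form.

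(i) *Vickrey queues with finite storage.* Let $\sigma_e\ge\nu_e^+(\tau_e+\omega_e)$ be a storage capacity. Put $a_e(s)=\nu_e^+(s-\tau_e)$ and $b_e(s)=\sigma_e+\max\{\nu_e^+,\nu_e^-\}(s-\omega_e)$. Then
$$A_e(\theta)=F_e^+(\theta-\tau_e),\qquad B_e(\theta)=F_e^-(\theta-\omega_e)+\sigma_e.$$
This is the edge model of [SVK19], except that freed space needs time $\omega_e>0$ to reach the tail.

(ii) *Kinematic waves.* Consider a road of length $L$ with a concave, Lipschitz fundamental diagram $Q$ on $[0,\bar k]$ that vanishes at both ends. Put $\nu_e^\pm=\max Q>0$, $\tau_e=L/Q'(0)$, $\omega_e=L/|Q'(\bar k)|$ and
$$a_e(s)=\max_k\,(sQ(k)-Lk),\qquad b_e(s)=\max_k\,(sQ(k)+Lk).$$
Inserting a maximiser of $Q$ proves (1). Here $A_e$ and $B_e$ are the Lax–Hopf bounds of the Lighthill–Whitham–Richards model [New93, Dag05].

Let $H_{e,i}(x)$ be the amount of commodity $i$ among the first $x$ units that enter $e$, so that $H_{e,i}\circ F_e^+=F_{e,i}^+$. We extend $H_{e,i}$ by a constant beyond the total inflow. It is non-decreasing and $1$-Lipschitz.

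**Definition 2.3.** A flow $f$ is a *spillback flow* until time $T\in[0,\infty]$ if there are measurable *spillback factors* $\varphi_v$ with values in $[0,1]$ such that the following hold at almost all times before $T$.

- **(S1) Conservation.** We have $f^+_{e,i}=u_{e,i}$ for $e\in O$, and $\sum_{j\in\delta^+(v)}f^+_{j,i}=\mathbb 1_{v\ne t_i}\sum_{e\in\delta^-(v)}f^-_{e,i}$ for $v\in V$.
- **(S2) Availability and storage.** We have $F_e^-\le A_e$ for $e\in E\cup O$, and $F_e^+\le B_e$ for $e\in E$.
- **(S3) First in, first out.** We have $F^-_{e,i}=H_{e,i}\circ F_e^-$.
- **(S4) Fair allocation.** For $e\in\delta^-(v)$ we have $f_e^-\le\varphi_v\nu_e^-$, with equality if $z_e>0$.
- **(S5) No slack.** If $\varphi_v<1$, then some edge in $\delta^+(v)$ is full or saturated.

If no horizon is mentioned, we mean $T=\infty$.

### 2.2 Behavioural Model

We use single-valued routing operators, which are called prescriptive in [GHM24].

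**Definition 2.4.** A *routing operator* $r$ assigns to every flow $f$ functions $r_{j,i}(f):\mathbb R_{\ge0}\to[0,1]$, for $j\in E$ and $i\in I$, with $\sum_{j\in\delta^+(v)}r_{j,i}(f)=\mathbb 1_{v\ne t_i}$. It is *Lipschitz* if for every $T<\infty$ there is an $L$ such that
$$|r_{j,i}(f)(\theta)-r_{j,i}(\tilde f)(\tilde\theta)|\le L\big(\tilde\theta-\theta+\operatorname{dist}_\theta(f,\tilde f)\big) \tag{2}$$
for all flows $f,\tilde f$ and all $0\le\theta\le\tilde\theta\le T$.

A spillback flow until $T$ is *coherent* until $T$ if, at almost all times before $T$,
$$f^+_{j,i}=r_{j,i}(f)\sum_{e\in\delta^-(v)}f^-_{e,i}\qquad\text{for all }j=vw\in E,\ i\in I. \tag{3}$$

Condition (2) includes causality: the split at time $\theta$ depends only on the flow until $\theta$. It may react to the present state without delay.

**Definition 2.5.** A node $v$ is

- *ample* if $\nu_j^+\ge\sum_{e\in\delta^-(v)}\nu_e^-$ for all $j\in\delta^+(v)$;
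- a *diverge* if $|\delta^-(v)|\le1$;
- *homogeneous* if, for all $j\in\delta^+(v)$ and all flows $f$, the split $r_{j,i}(f)=:r_j(f)$ does not depend on $i$;
- *mixing* if it is ample and for every $T<\infty$ there is an $r_0>0$ with $r_{j,i}(f)\ge r_0$ on $[0,T]$ for all $j\in\delta^+(v)$, all $i\in I$ and all flows $f$.

At an ample node, $\varphi_v<1$ rules out saturation, so by (S5) some outgoing edge is then full.

## 3 Existence and Uniqueness

This section proves our central result.

**Theorem 3.1.** *Let $r$ be a Lipschitz routing operator, and suppose that every node is a diverge, homogeneous or mixing.*

*(i) For all network inflow rates $u$ there is exactly one coherent flow, up to changes on null sets.*

*(ii) Suppose in addition that all nodes are ample. Then for every $T<\infty$ there is a $K$ such that the coherent flows $f,\tilde f$ for any inflow rates $u,\tilde u$ satisfy*
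$$\operatorname{dist}_T(f,\tilde f)\le K\max_{e,i}\sup_{\theta\le T}|U_{e,i}(\theta)-\tilde U_{e,i}(\theta)|.$$

Throughout, $K$ and the constants in $O(\cdot)$ depend only on the network, the operator and the finite horizon under consideration. The value of $K$ may change from line to line.

Both parts of the proof use a description of the capacity constraints at a diverge.

**Observation 3.2.** Let $\delta^-(v)=\{e\}$, and let $f$ satisfy (S3) and (3). Fix Borel versions of the derivatives $H'_{e,i}$ with values in $[0,1]$, and put
$$\gamma(x,\theta):=\max\Big\{\frac1{\nu_e^-},\ \max_{j\in\delta^+(v)}\frac1{\nu_j^+}\sum_i r_{j,i}(f)(\theta)\,H'_{e,i}(x)\Big\}.$$
This function takes values in $[1/\bar\nu,K]$ and is Lipschitz in $\theta$, uniformly in $x$. The chain rule gives $f^-_{e,i}=H'_{e,i}(F_e^-)f_e^-$, so almost everywhere
$$\gamma(F_e^-(\theta),\theta)\,f_e^-(\theta)=\max\Big\{\frac{f_e^-(\theta)}{\nu_e^-},\ \max_{j\in\delta^+(v)}\frac{f_j^+(\theta)}{\nu_j^+}\Big\}\le1. \tag{4}$$
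For every non-decreasing $\bar\nu$-Lipschitz function $N$ and all $\theta\le\theta'$, substitution gives
$$\int_{N(\theta)}^{N(\theta')}\gamma(x,\theta)\,dx=\int_\theta^{\theta'}\gamma(N(s),s)\,N'(s)\,ds+O\big((\theta'-\theta)^2\big). \tag{5}$$

### 3.1 Existence

Existence does not require positive turning probabilities.

**Lemma 3.3.** *Let $r$ be Lipschitz, and suppose that every node is a diverge, homogeneous or ample. Then a coherent flow exists.*

*Proof.* It suffices to extend a flow that is coherent until $T_0$ to one that is coherent until $T_0+\alpha$. The past flow and $u$ already determine $A_e$ and $B_e$ on $[0,T_0+\alpha]$. They also determine $H_{e,i}$ on $[0,A_e(T_0+\alpha)]$.

*Approximation.* Put $h:=\alpha/n$ and $\theta_k:=T_0+kh$. We build an extension $f^n$ step by step. Suppose that it is defined until $\theta_k$ and satisfies (S2) and (S3) at $\theta_k$. Then $r^k:=r(f^n)(\theta_k)$ is determined. For a node $v$, an edge $e\in\delta^-(v)$ and $\varphi\in[0,1]$, put $N_e:=F_e^{n,-}(\theta_k)$ and
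$$x_e(\varphi):=\min\{\varphi\nu_e^-h,\ A_e(\theta_{k+1})-N_e\},\qquad x_{e,i}(\varphi):=H_{e,i}(N_e+x_e(\varphi))-H_{e,i}(N_e).$$
Let $\varphi_v^k$ be the largest $\varphi\in[0,1]$ such that
$$\sum_{e\in\delta^-(v)}\sum_i r^k_{j,i}\,x_{e,i}(\varphi)\le\min\{\nu_j^+h,\ B_j(\theta_{k+1})-F_j^{n,+}(\theta_k)\}\quad\text{for all }j\in\delta^+(v). \tag{6}$$
It exists because $\varphi=0$ is feasible and the left-hand side is continuous in $\varphi$. On $[\theta_k,\theta_{k+1})$ set
$$f^{n,-}_{e,i}:=x_{e,i}(\varphi_v^k)/h,\qquad f^{n,+}_{j,i}:=r^k_{j,i}\sum_{e\in\delta^-(v)}f^{n,-}_{e,i}.$$
These rates respect the capacities, and (S2) and (S3) hold at $\theta_{k+1}$. After $T_0+\alpha$ we set all rates except $u$ to zero.

*Limit.* Along a subsequence, the cumulative flows converge uniformly to those of a flow $f$. The rates and the step functions given by $\varphi_v^k$ may be assumed to converge weakly, and we call the limit of the latter $\varphi_v$. By (2), the step functions given by $r^k$ converge uniformly to $r(f)$. Hence (S1)–(S3), (3) and the inequality in (S4) hold in the limit. On compact subsets of $\{z_e>0\}$ we have $x_e(\varphi)=\varphi\nu_e^-h$ for large $n$, which gives the equality in (S4).

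It remains to obtain (S5). Let $Z$ be the open set of times in $(T_0,T_0+\alpha)$ at which no edge of $\delta^+(v)$ is full for $f$. On compact subsets of $Z$, the right-hand side of (6) equals $\nu_j^+h$ for large $n$. So in each step there, either $\varphi_v^k=1$ or some outgoing edge is saturated. We claim that, at almost all times in $Z$,
$$\text{some }j\in\delta^+(v)\text{ is saturated, or }f_e^-=\nu_e^-\text{ for all }e\in\delta^-(v)\text{ with }z_e>0. \tag{7}$$
Wherever the second alternative holds we may reset $\varphi_v$ to $1$ without violating (S4). Thus (7) yields (S5).

*Ample nodes.* In the steps just described, $\varphi=1$ is feasible. Hence $\varphi_v=1$ on $Z$, and (7) follows.

*Diverges.* Let $[\theta,\theta']\subseteq Z\cap\{z_e>0\}$, and let $n$ be large. In each step inside this interval, either $e$ discharges at capacity or an outgoing edge is saturated. The integral of $\gamma(\cdot,\theta)$ from $F_e^{n,-}(\theta_k)$ to $F_e^{n,-}(\theta_{k+1})$ is therefore at least $h(1-K\|r^k-r(f)(\theta)\|)$. Summing over the steps and passing to the limit gives
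$$\int_{F_e^-(\theta)}^{F_e^-(\theta')}\gamma(x,\theta)\,dx\ge\theta'-\theta-K(\theta'-\theta)^2 .$$
By (5), the expression in (4) equals $1$ almost everywhere on $Z\cap\{z_e>0\}$. This is (7).

*Homogeneous nodes.* Put $m:=\min_{j\in\delta^+(v)}\nu_j^+/r_j(f)\in(0,\infty]$. Let $D_e:=\nu_e^-$ where $z_e>0$, and $D_e:=f_e^-$ elsewhere. Almost everywhere on $\{z_e=0\}$ we have $D_e=A_e'$.

In a step with $\varphi_v^k=1$, the outflow rate of $e$ is at least $\min\{\nu_e^-,(A_e(\theta_{k+1})-A_e(\theta_k))/h\}$. Near a time with $z_e>0$, it equals $\nu_e^-$ for large $n$. In a step with a saturated edge $j$, the total outflow rate is $\nu_j^+/r_j^k$. Consequently,
$$\liminf_{n\to\infty}\sum_{e\in\delta^-(v)}f_e^{n,-}\ge\min\Big\{m,\sum_{e\in\delta^-(v)}D_e\Big\}\quad\text{almost everywhere on }Z.$$
By Fatou's lemma, the weak limit $\sum_e f_e^-$ satisfies the same bound. Since $f_e^-\le D_e$ for every $e$, this implies (7). ∎

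### 3.2 Uniqueness

We first show that spillback cannot bring traffic to a complete halt in finite time.

**Lemma 3.4.** *Let $f$ be a spillback flow.*

*(i) Let $j=vw\in E$ and $\mu\in[0,1]$, and suppose that $\varphi_w\ge\mu$ almost everywhere on $[0,T_1]$. Then*
$$B_j(\theta+h)\ge F_j^+(\theta)+\mu\underline\nu h\qquad\text{whenever }0\le h\le\alpha\text{ and }\theta+h\le T_1+\alpha .$$
*In particular, $f_j^+\ge\mu\underline\nu$ at almost all times before $T_1+\alpha$ at which $j$ is full or saturated.*

*(ii) For all $v\in V$ and $k\in\mathbb N$, we have $\varphi_v\ge\lambda^k$ almost everywhere on $[0,k\alpha]$.*

*Proof.* (i) We omit the index $j$. Choose $y\le\theta+h-\omega$ with $B(\theta+h)=F^-(y)+b(\theta+h-y)$. Then $y\le\min\{\theta,T_1\}$. Let $y-g$ be the last time up to $y$ at which $z=0$. By (S4), $f^-\ge\mu\underline\nu$ almost everywhere on $(y-g,y)$.

If $g\ge h$, then
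$$F^+(\theta)\le B(\theta)\le F^-(y-h)+b(\theta+h-y)\le B(\theta+h)-\mu\underline\nu h.$$
If $g<h$, write $F^-(y-g)=A(y-g)=F^+(x)+a(y-g-x)$ with $x\le\theta$. Using (1) and $f^+\le\nu^+$, we obtain
$$B(\theta+h)\ge F^+(x)+\nu^+(\theta+h-g-x)+\mu\underline\nu g\ge F^+(\theta)+\nu^+(h-g)+\mu\underline\nu g .$$
This proves the inequality. The last statement of (i) follows because $f^+=B'$ almost everywhere on $\{F^+=B\}$.

(ii) We use induction on $k$; the case $k=0$ is vacuous. Suppose that $\varphi_v<1$ at a time before $(k+1)\alpha$. Outside a null set, (S5) and (i) give an edge $j\in\delta^+(v)$ with $\lambda^k\underline\nu\le f_j^+\le\varphi_v\bar\nu$. ∎

For the rest of this subsection, fix $T<\infty$ and coherent flows $f,\tilde f$ for inflow rates $u,\tilde u$. All times lie in $[0,T]$. We abbreviate $r(f)$ and $r(\tilde f)$ by $r$ and $\tilde r$, and we put
$$d_{e,i}:=\tilde F^-_{e,i}-F^-_{e,i},\qquad d_e:=\sum_i d_{e,i},\qquad\rho(\theta):=\operatorname{dist}_\theta(f,\tilde f).$$
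With $\Delta:=\max_{e,i}\sup_{\theta\le T}|U_{e,i}(\theta)-\tilde U_{e,i}(\theta)|$, define the non-decreasing function
$$\varepsilon(\theta):=\Delta+\rho(\theta-\alpha)+\int_0^\theta\rho(s)\,ds .$$
Our aim is to show $|d_e|\le K\varepsilon$, after which Gronwall's inequality applies.

We record three estimates. First, the definitions give
$$|\tilde A_e-A_e|\le K\varepsilon,\qquad|\tilde B_e-B_e|\le K\varepsilon. \tag{8}$$
Second, any $x\in[0,A_e(\theta)]$ equals $F_e^+(s)$ for some $s\le\theta-\alpha$, or for some $s\le\theta$ if $e\in O$. Since $\tilde H_{e,i}$ is $1$-Lipschitz,
$$|\tilde H_{e,i}(x)-H_{e,i}(x)|\le|\tilde F_e^+(s)-F_e^+(s)|+|\tilde F^+_{e,i}(s)-F^+_{e,i}(s)|\le K\varepsilon(\theta). \tag{9}$$
Thus $d_{e,i}$ differs by $O(\varepsilon)$ from $\tilde H_{e,i}(\tilde F_e^-)-\tilde H_{e,i}(F_e^-)$, which lies between $0$ and $d_e$.

Third, for $j\in\delta^+(v)$, equation (3) gives
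$$\tilde F^+_{j,i}(\theta)-F^+_{j,i}(\theta)=\sum_{e\in\delta^-(v)}\int_0^\theta\big((\tilde r_{j,i}-r_{j,i})\tilde f^-_{e,i}+r_{j,i}\,d_{e,i}'\big).$$
We integrate the last term by parts and use (2) to obtain
$$\tilde F^+_{j,i}(\theta)-F^+_{j,i}(\theta)=r_{j,i}(\theta)\sum_{e\in\delta^-(v)}d_{e,i}(\theta)+O(\varepsilon(\theta)). \tag{10}$$

Now fix a node $v$, and put
$$P:=\sum_{e\in\delta^-(v)}(d_e)_+,\qquad Q:=\sum_{e\in\delta^-(v)}(d_e)_- .$$
These measure how far $f$ is behind and ahead of $\tilde f$ at $v$. The next lemma says that a flow which has filled an outgoing edge cannot be far behind, unless it is also ahead on another incoming edge. This is the only place where positive turning probabilities are used.

**Lemma 3.5.** *At almost all times at which some $j\in\delta^+(v)$ is full for $f$, the following hold.*

*(i) If $v$ is a diverge or homogeneous, then $P\le Q+K\varepsilon$.*

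*(ii) If $v$ is mixing, then $P\le K(Q+\varepsilon)$.*

*Proof.* By (8), $\tilde F_j^+\le\tilde B_j\le F_j^++K\varepsilon$. So (10) yields
$$\sum_{e\in\delta^-(v)}\sum_i r_{j,i}\,d_{e,i}\le K\varepsilon. \tag{11}$$
If $v$ is mixing, the remark after (9) gives $\sum_i r_{j,i}d_{e,i}\ge r_0(d_e)_+-(d_e)_--K\varepsilon$ for each $e$. This proves (ii).

By Lemma 3.4(ii), the spillback factors of both flows are at least $\mu:=\lambda^{\lceil T/\alpha\rceil}$ almost everywhere on $[0,T]$. If $v$ is homogeneous, Lemma 3.4(i) gives $r_j\bar\nu\ge f_j^+\ge\mu\underline\nu$ at almost all times at which $j$ is full. The left-hand side of (11) is $r_j(P-Q)$, so (i) follows.

Finally, let $\delta^-(v)=\{e\}$, let $j$ be full at $\theta$, and assume $d_e(\theta)>0$. Choose $\theta_0\in[0,\theta)$ with $\tilde F_e^-(\theta_0)=F_e^-(\theta)$. Then $d_e(\theta)\le\bar\nu(\theta-\theta_0)$. We compare $f$ with $\tilde f$ stopped at $\theta_0$, and put
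$$d^\circ_i(s):=\tilde F^-_{e,i}(\min\{s,\theta_0\})-F^-_{e,i}(s).$$
For $s\le\theta_0$ this is $d_{e,i}(s)$. For $s\in[\theta_0,\theta]$ it is $\tilde H_{e,i}(F_e^-(\theta))-H_{e,i}(F_e^-(s))$, where $0\le F_e^-(\theta)-F_e^-(s)\le d_e(s)$. Hence (9) gives
$$|d_i^\circ(s)|\le K(\rho(s)+\varepsilon(\theta))\quad\text{on }[0,\theta],\qquad |d_i^\circ(\theta)|\le K\varepsilon(\theta).$$
The computation leading to (10), with $d_i^\circ$ in place of $d_{e,i}$, now shows $\tilde F_j^+(\theta_0)=F_j^+(\theta)+O(\varepsilon(\theta))$. By Lemma 3.4(i) for $\tilde f$, the monotonicity of $\tilde B_j$ and (8),
$$\mu\underline\nu\min\{\theta-\theta_0,\alpha\}\le\tilde B_j(\theta)-\tilde F_j^+(\theta_0)\le B_j(\theta)-F_j^+(\theta)+K\varepsilon(\theta)=K\varepsilon(\theta).$$
Since $\theta-\theta_0\le T$, it follows that $\theta-\theta_0\le K\varepsilon(\theta)$. Thus $d_e(\theta)\le K\varepsilon(\theta)$. ∎

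The lemma also holds with the two flows interchanged, which interchanges $P$ and $Q$.

We combine it with the fair allocation rule. A difference between the two spillback factors moves the normalised differences $d_e/\nu_e^-$ of all queued edges in parallel, so it cannot increase their spread.

**Lemma 3.6.** *Let $v$ be ample, and let it be a diverge, homogeneous or mixing. Then $|d_e|\le K\varepsilon$ for all $e\in\delta^-(v)$.*

*Proof.* Fix $\theta^*$ and work on $[0,\theta^*]$. By (8), there is a $\kappa\le K\varepsilon(\theta^*)$ with $|\tilde A_e-A_e|\le\nu_e^-\kappa$ for all $e\in\delta^-(v)$. Put $y_e:=d_e/\nu_e^-$ and $g:=\tilde\varphi_v-\varphi_v$.

If $y_e>\kappa$, then $F_e^-<\tilde F_e^--\nu_e^-\kappa\le A_e$, so $f$ has a queue on $e$. Likewise, $\tilde f$ has a queue on $e$ if $y_e<-\kappa$. By (S4), almost everywhere,
$$y_e>\kappa\ \Longrightarrow\ y_e'\le g,\qquad y_e<-\kappa\ \Longrightarrow\ y_e'\ge g. \tag{12}$$
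Consider the Lipschitz function
$$W:=\max\{\kappa,\max_e y_e\}-\min\{-\kappa,\min_e y_e\}.$$
By (12), outside a null set, $W'>0$ is possible in only two cases:

- $g>0$ and $y_e\ge-\kappa$ for all $e$;
- $g<0$ and $y_e\le\kappa$ for all $e$.

In the first case $\varphi_v<1$, so an outgoing edge is full for $f$. Moreover $Q\le\bar\nu\kappa$, and Lemma 3.5 gives $W\le K\varepsilon(\theta^*)$. The second case is symmetric. Hence $W'\le0$ almost everywhere on $\{W>K\varepsilon(\theta^*)\}$. As $W(0)=2\kappa$, we conclude that $W(\theta^*)\le K\varepsilon(\theta^*)$. ∎

If inflow capacities can bind, a flow that is far behind may still be throttled, and we need other potentials. For uniqueness it suffices to consider flows with a common past.

**Lemma 3.7.** *Let $v$ be a diverge with incoming edge $e$. If $\Delta=0$ and $\rho(\theta^*-\alpha)=0$, then $|d_e(\theta^*)|\le K\varepsilon(\theta^*)$.*

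*Proof.* We have $\tilde A_e=A_e$ on $[0,\theta^*]$ and $\tilde H_{e,i}=H_{e,i}$ on $[0,A_e(\theta^*)]$. On these ranges, the functions $\gamma$ and $\tilde\gamma$ of Observation 3.2 therefore differ by at most $K\rho(\theta)$. Put
$$W(\theta):=\int_{F_e^-(\theta)}^{\tilde F_e^-(\theta)}\gamma(x,\theta)\,dx .$$
This function is Lipschitz, has the sign of $d_e$, and satisfies $|d_e|/\bar\nu\le|W|\le K|d_e|$. By (5) and by (4) for $\tilde f$, almost everywhere,
$$W'\le\gamma(\tilde F_e^-,\theta)\tilde f_e^--\gamma(F_e^-,\theta)f_e^-+K|d_e|\le1-\gamma(F_e^-,\theta)f_e^-+K\rho .$$
Consider the times with $d_e>K\varepsilon(\theta^*)$, for a sufficiently large $K$. At these times $z_e>0$. By Lemma 3.5, at almost all of them no outgoing edge is full for $f$. So (S4) and (S5) force the expression in (4) to equal $1$, and $W'\le K\rho$.

It follows that $W(\theta^*)\le K\varepsilon(\theta^*)+K\int_0^{\theta^*}\rho\le K\varepsilon(\theta^*)$. This bounds $d_e(\theta^*)$ from above. Interchanging the flows bounds it from below. ∎

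**Lemma 3.8.** *Let $v$ be homogeneous. If $\Delta=0$ and $\rho(\theta^*-\alpha)=0$, then $|d_e(\theta^*)|\le K\varepsilon(\theta^*)$ for all $e\in\delta^-(v)$.*

*Proof.* We work on $[0,\theta^*]$, and all statements on derivatives hold almost everywhere. Put $g:=\tilde\varphi_v-\varphi_v$. Since $\tilde A_e=A_e$, the argument for (12) gives
$$d_e>0\ \Longrightarrow\ d_e'\le\nu_e^-g,\qquad d_e<0\ \Longrightarrow\ d_e'\ge\nu_e^-g. \tag{13}$$
Let $K_0$ be the constant of Lemma 3.5(i), and fix any $\kappa>K_0\varepsilon(\theta^*)$.

*Step 1: $P'\le K\rho$ on $\{P\ge Q+\kappa\}$, and $Q'\le K\rho$ on $\{Q\ge P+\kappa\}$.* By symmetry, we prove only the first statement. If $g\le0$, then $P'\le0$ by (13). If $g>0$, then $Q'\le0$ and $\varphi_v<1$. By Lemma 3.5 no outgoing edge is full for $f$, so some edge $j$ is saturated. Hence
$$r_j\sum_e f_e^-=\nu_j^+\ge\tilde r_j\sum_e\tilde f_e^- .$$
This gives $r_j\ge\lambda$ and $r_j(P-Q)'\le\bar\nu\,|r_j-\tilde r_j|\le K\rho$. Thus $P'\le K\rho$.

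*Step 2: potentials for the case $P\approx Q$.* For $J\subseteq\delta^-(v)$, write $d(J):=\sum_{e\in J}d_e$ and $\nu(J):=\sum_{e\in J}\nu_e^-$. For disjoint non-empty sets $J,J'\subseteq\delta^-(v)$, put
$$\psi_{J,J'}:=\frac{\nu(J')\,d(J)-\nu(J)\,d(J')}{\nu(J)+\nu(J')}.$$
This is a convex combination of $d(J)$ and $-d(J')$ with both weights at least $\lambda$. Both of these terms are at most $M:=\max\{P,Q\}$. By (13),
$$\psi_{J,J'}'\le0\qquad\text{wherever }d_e>0\text{ on }J\text{ and }d_e<0\text{ on }J'. \tag{14}$$

*Step 3: combining the potentials.* Put $\kappa_k:=(3/\lambda)^{|\delta^-(v)|-k}\kappa$ and
$$W:=\max\Big\{P,\ Q,\ \max_{J,J'}\big(\psi_{J,J'}+\kappa_{|J|+|J'|}\big)\Big\}.$$
Then $M\le W\le M+\kappa_0$. We claim that $W'\le K\rho$ on $\{M>\kappa_0\}$. It suffices to bound the derivative of a term that attains the maximum.

Suppose that $W=P$. If $Q=0$, then $P\ge Q+\kappa$. If $Q>0$, let $J$ and $J'$ consist of the edges with $d_e>0$ and $d_e<0$, respectively. Then $\psi_{J,J'}\ge Q$, and again $P\ge Q+\kappa$. So Step 1 applies. The case $W=Q$ is symmetric.

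Now suppose that $W=\psi_{J,J'}+\kappa_k$ with $k=|J|+|J'|$. Then $\psi_{J,J'}\ge M-\kappa_k$. Therefore both $d(J)$ and $-d(J')$ are at least $M-\kappa_k/\lambda>0$. If some $e\in J$ had $d_e\le0$, then $J\setminus\{e\}$ would be non-empty, and
$$\psi_{J\setminus\{e\},J'}+\kappa_{k-1}\ge M-\frac{\kappa_k}\lambda+\frac{3\kappa_k}\lambda>M+\kappa_k\ge W.$$
This is impossible, so $d_e>0$ on $J$. In the same way, $d_e<0$ on $J'$. Thus (14) applies, and the claim is proved.

Since $M(0)=0$, the claim gives $M(\theta^*)\le2\kappa_0+K\int_0^{\theta^*}\rho$. Letting $\kappa$ decrease to $K_0\varepsilon(\theta^*)$ completes the proof. ∎

*Proof of Theorem 3.1.* Existence is Lemma 3.3. Whenever $|d_e|\le K\varepsilon$ holds on $[0,\theta]$ for all edges, (9) and (10) give
$$\rho(\theta)\le K\Big(\Delta+\rho(\theta-\alpha)+\int_0^\theta\rho\Big). \tag{15}$$

For uniqueness, let $\Delta=0$ and suppose that $\rho(k\alpha)=0$, which is true for $k=0$. By Lemmas 3.6–3.8, inequality (15) holds for $\theta\le(k+1)\alpha$. There it reads $\rho(\theta)\le K\int_0^\theta\rho$, so Gronwall's inequality gives $\rho((k+1)\alpha)=0$. By induction, the flows coincide.

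If all nodes are ample, Lemma 3.6 alone gives (15) on $[0,T]$ for arbitrary $\Delta$. Gronwall's inequality then yields $\rho(\theta)\le K(\Delta+\rho(\theta-\alpha))$. Iterating this $\lceil T/\alpha\rceil$ times proves (ii). ∎

### 3.3 Necessity of the Conditions

A mixing node must be ample and must have positive turning probabilities. Neither requirement can be dropped. Both examples below use a node $v$ with two origin edges $e_1,e_2$ and two parallel edges $j_1,j_2$, which lead to the common destination of two commodities. The parallel edges are as in Example 2.2(i) with $\tau=\omega=1$, and the routing operator is constant.

**Example 3.9 (A turn with probability zero).** Let $\nu^-_{e_1}=\nu^-_{e_2}=2$. Both parallel edges have inflow capacity $4$ and storage $8$, so $v$ is ample. Let $\nu^-_{j_1}=1$ and $\nu^-_{j_2}=4$. Commodity $i$ enters through $e_i$ and always takes $j_i$. Commodity 2 enters at rate $2$. Commodity 1 enters at rate $2$ until time $\theta_1$ and at rate $1$ afterwards.

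Let $\theta_1=6$. Since $B_{j_1}(\theta)=\theta+6$ for $\theta\ge2$, the edge $j_1$ is full from time $6$ on, while $e_1$ has no queue. Every constant $\varphi_v\in[\frac12,1]$ after time $6$ then gives a coherent flow, in which $f^-_{e_2}=2\varphi_v$.

No tie-breaking rule can make the solution depend continuously on the demand. For $\theta_1$ slightly below $6$, no edge ever fills, and $\varphi_v=1$. For $\theta_1>6$, a queue remains on $e_1$ forever, which forces $\varphi_v=\frac12$ after time $6$.

**Example 3.10 (A binding inflow capacity).** This example adapts the self-similar data of Bressan and Yu [BY15]. Let $\nu^-_{e_1}=4$, $\nu^-_{e_2}=1$, $\nu^\pm_{j_1}=1$ and $\nu^\pm_{j_2}=5$, and give both parallel edges storage $20$. Commodity 1 sends the share $\frac45$ to $j_1$, and commodity 2 sends the share $\frac15$.

Put $R:=\bigcup_{k\in\mathbb Z}[4^k,2\cdot4^k)$. At times in $R$, commodity 1 enters $e_1$ and commodity 2 enters $e_2$, each at rate $1$. At all other positive times, commodity 1 enters $e_2$ at rate $1$.

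One coherent flow has $\varphi_v\equiv1$ and no queues, because the load on $j_1$ is then at most $1$.

A second coherent flow has $\varphi_v=\frac14$ on $R$ and $\varphi_v=1$ elsewhere. Here $e_1$ has no queue, while $f^-_{e_2}=\varphi_v$. Therefore
$$F^-_{e_2}(4^k)=\tfrac34\cdot4^k,\qquad F^-_{e_2}(2\cdot4^k)=4^k.$$
The flow that leaves $e_2$ during $R$ thus entered outside $R$, and so it belongs to commodity 1. The load on $j_1$ during $R$ is $\frac45(1+\frac14)=1$. Hence $j_1$ is saturated during $R$, as (S5) requires.

## 4 Stochastic Prediction Equilibrium

For $v\ne t_i$, let $\mathcal P_{v,i}$ be a non-empty set of *routes*. These are $v$-$t_i$-walks without repeated edges and with pairwise different edge sets. In [GHM24] the routes are the simple paths. One may also admit every outgoing edge followed by a simple path. This allows for wrong turns and ensures that every outgoing edge starts a route.

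As in [GHM24, Section 5], a particle of commodity $i$ that passes $v$ at time $\theta$ draws a cost predictor $\hat C$ from a probability measure $\mathbb P_i$. It then enters the first edge of a route $p$ that minimises $\hat C_p(\theta,f)$. We assume that for every $T<\infty$ there is an $L$ with the following two properties.

- **(P1)** Almost surely, $|\hat C_p(\theta,f)-\hat C_p(\tilde\theta,\tilde f)|\le L(\tilde\theta-\theta+\operatorname{dist}_\theta(f,\tilde f))$ for all routes $p$, all flows $f,\tilde f$ and all $0\le\theta\le\tilde\theta\le T$.
- **(P2)** For distinct $p,q\in\mathcal P_{v,i}$, all flows $f$ and all $\theta\le T$, the random variable $\hat C_p(\theta,f)-\hat C_q(\theta,f)$ has a density bounded by $L$ under $\mathbb P_i$.

Assumption (P2) corresponds to the density assumption of [GHM24]. Assumption (P1) is stronger than their Lipschitz assumption, since it refers to cumulative flows and includes continuity in time. By (P2), ties have probability zero, and the routing operator of [GHM24] becomes
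$$r_{j,i}(f)(\theta)=\mathbb P_i\big(\text{the minimiser of }\hat C_p(\theta,f)\text{ over }p\in\mathcal P_{v,i}\text{ starts with }j\big) \tag{16}$$
for $j\in\delta^+(v)$ and $v\ne t_i$.

**Definition 4.1.** An *SPE with spillback* is a coherent flow for the operator (16).

**Theorem 4.2.** *Assume (P1), (P2) and one of the following.*

*(i) There is a single commodity.*

*(ii) The destinations coincide or have at most one incoming edge each. Moreover, every crossing is ample, and on bounded time intervals the probabilities (16) at crossings are bounded away from zero, uniformly in $f$.*

*Then, for all network inflow rates, there is a unique SPE with spillback. If, in addition, all nodes are ample, it satisfies the Lipschitz estimate of Theorem 3.1(ii).*

*Proof.* We verify (2) by the argument of [GHM24, Section 5]. Put $\eta:=L(\tilde\theta-\theta+\operatorname{dist}_\theta(f,\tilde f))$. By (P1), the minimisers at $(\theta,f)$ and at $(\tilde\theta,\tilde f)$ can differ only if $|\hat C_p(\theta,f)-\hat C_q(\theta,f)|\le2\eta$ for some $p\ne q$. By (P2), this event has probability at most $4L|\mathcal P_{v,i}|^2\eta$. Hence $r$ is Lipschitz.

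In case (i), every node is homogeneous. In case (ii), every destination is homogeneous or a diverge. Any other node is a diverge, or has one outgoing edge and is homogeneous, or is a crossing and is mixing. So Theorem 3.1 applies. ∎

The operators in Examples 3.9 and 3.10 arise from constant predictions with uniformly distributed errors. Thus neither condition on crossings can be removed from (ii).

For a concrete model, define the *instantaneous travel time* of an edge as
$$c_e(\theta,f):=\tau_e+z_e(\theta)/\nu_e^- .$$
A *stochastic IDE with spillback* is an SPE with spillback for the predictors
$$\hat C_p(\theta,f)=\sum_{e\in p}\big(c_e(\theta,f)+\beta\xi_{e,i}\big).$$
Here $\beta>0$ is the noise level, and the errors $\xi_{e,i}$ are independent with bounded densities.

**Corollary 4.3.** *Every single-commodity network has a unique stochastic IDE with spillback. The same holds for several commodities under the following conditions: the destinations coincide or have at most one incoming edge each; all crossings are ample; every edge leaving a crossing starts a route of every commodity; and the errors are unbounded above and below.*

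*Proof.* The queue $z_e$ of an edge $e\in E$ is Lipschitz in time and in the cumulative flows, which gives (P1). Distinct routes differ in some edge, and the error of that edge gives (P2).

For the turning probabilities, let $p$ be a route that starts with $j$. The values $c_e$ are bounded on $[0,T]$, uniformly in $f$. So with probability bounded away from zero, the perceived cost is negative on all edges of $p$ and positive on all other edges. In this event $p$ is the unique minimiser. Now apply Theorem 4.2. ∎

An *IDE with spillback* is a spillback flow in which, at almost all times, commodity $i$ enters only edges that start a shortest path to $t_i$ with respect to $c(\theta,f)$.

**Corollary 4.4.** *If all nodes are ample, an IDE with spillback exists, for any number of commodities.*

*Proof.* Take the simple paths as routes and let $\beta\to0$. Lemma 3.3 provides a stochastic IDE for each $\beta$. Along a subsequence, the cumulative flows converge locally uniformly and the spillback factors converge weakly on bounded intervals. The functions $A_e$, $B_e$ and $H_{e,i}$ then converge as well, by the arguments for (8) and (9).

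Conditions (S1)–(S4) pass to the limit as in Lemma 3.3. Near a time at which no edge leaving $v$ is full in the limit, the approximating factors eventually equal $1$. This gives (S5). Near a time at which $j$ starts no shortest path to $t_i$ in the limit, the approximating splits $r_{j,i}$ tend to zero uniformly. Hence $f^+_{j,i}=0$ there. ∎

## 5 Gridlock

Lemma 3.4 excludes a halt in finite time. It still allows the flow rates to decay so fast that some traffic never arrives, which is the gridlock mechanism described by Daganzo [Dag96].

In this section there is a single commodity with destination $t$. A spillback flow *ends in gridlock* if the total amount of flow that reaches $t$ is smaller than the total network inflow, which may be infinite.

Let $\ell_v(\theta)$ be the distance from $v$ to $t$ with respect to $c(\theta,f)$, and put $\tau_{\min}:=\min_{e\in E}\tau_e$.

**Definition 5.1.** An edge $j=vw$ is a *detour* at time $\theta$ if $c_j(\theta,f)+\ell_w(\theta)\ge\ell_v(\theta)+\tau_{\min}/2$. A spillback flow is *$\eta$-accurate* if, at every node and at almost all times, at most an $\eta$-fraction of the flow passing the node enters detours.

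**Theorem 5.2.** *In a single-commodity network, no $\lambda^{|V|}$-accurate spillback flow ends in gridlock.*

*Proof.* We may assume that only a finite amount of flow reaches $t$. Call a node $v$ *quiet* if $\sum_{e\in\delta^-(v)}F_e^-(\infty)<\infty$, and *busy* otherwise. Then $t$ is quiet.

An edge $e\in E$ with a quiet head has finite total inflow, because $F_e^+\le B_e\le F_e^-+b_e(\omega_e)$. Moreover, $A_e(\theta)\to F_e^+(\infty)$ as $\theta\to\infty$, because $a_e\ge0$, $a_e(\tau_e)=0$ and $a_e(s)\to\infty$. Hence $c_e$ converges for every such edge.

*Step 1: all nodes are quiet.* Suppose not. Consider the simple paths to $t$ that start at a busy node and then visit only quiet nodes. Their costs converge. Let $\ell^*$ be the smallest of these limits, attained by a path that starts at $v^*$.

Every simple path from a busy node to $t$ ends with a path of this kind. Therefore $\liminf_{\theta\to\infty}\ell_w(\theta)\ge\ell^*$ for every busy node $w$, whereas $\limsup_{\theta\to\infty}\ell_{v^*}(\theta)\le\ell^*$. So every edge from $v^*$ to a busy node is eventually a detour. From then on, at least the share $1-\lambda^{|V|}>0$ of the flow through $v^*$ enters edges with quiet heads. This amount is infinite, a contradiction.

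*Step 2: the spillback factors stay bounded away from zero.* By Step 1, all distances $\ell_v$ converge. Let $k(v)\in\{0,\dots,|V|-1\}$ be the number of nodes whose limit is smaller than that of $v$. There is a time $T_0$ after which every edge $vw$ with $k(w)\ge k(v)$ is a detour.

By Lemma 3.4(ii), there is a $\mu\in(0,1]$ such that, for $T_1=T_0$,
$$\varphi_w\ge\mu\lambda^{k(w)}\quad\text{almost everywhere on }[0,T_1]\text{, for all }w\in V. \tag{17}$$
We show that (17) passes from any $T_1\ge T_0$ to $T_1+\alpha$. Consider a time in $[T_1,T_1+\alpha]$ with $\varphi_v<1$. Outside a null set, (S5) and Lemma 3.4(i) give an edge $j=vw$ with $f_j^+\ge\mu\lambda^{k(w)}\underline\nu$.

- If $k(w)<k(v)$, then $f_j^+\le\varphi_v\bar\nu$ gives $\varphi_v\ge\mu\lambda^{k(w)+1}\ge\mu\lambda^{k(v)}$.
- Otherwise $j$ is a detour, so $f_j^+\le\lambda^{|V|}\varphi_v\bar\nu$. This gives $\varphi_v\ge\mu\lambda^{k(w)+1-|V|}\ge\mu$.

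Hence (17) holds for all $T_1$.

*Step 3: all flow arrives.* For $e\in E\cup O$, the queue $z_e$ tends to $F_e^+(\infty)-F_e^-(\infty)\in[0,\infty]$. If this limit were positive, (S4) and (17) would give $F_e^-(\infty)=\infty$, contrary to Step 1. Thus $F_e^+(\infty)=F_e^-(\infty)<\infty$ for all edges. Summing (S1) over the nodes shows that the total network inflow reaches $t$. ∎

**Corollary 5.3.** *Fix a single-commodity network.*

*(i) No IDE with spillback ends in gridlock.*

*(ii) Fix the error distributions, and let the routes include all simple paths. Then there is a $\beta_0>0$ such that, for every $\beta\in(0,\beta_0]$ and all network inflow rates, the unique stochastic IDE with spillback does not end in gridlock.*

*Proof.* An IDE is $0$-accurate. In a stochastic IDE, a particle chooses a detour only if $\beta\sum_{e}|\xi_e|\ge\tau_{\min}/2$. For small $\beta$, this event has probability at most $\lambda^{|V|}$. ∎

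The level $\beta_0$ cannot be chosen independently of the network.

**Example 5.4 (Gridlock caused by noise).** Fix any $\beta>0$ and standard normal errors, and take the simple paths as routes. The network has nodes $v,w,t$, two *ring edges* $vw,wv$ and two *exits* $vt,wt$. These edges are as in Example 2.2(i) with $\tau=\omega=1$. The ring edges have both capacities equal to $1$ and storage $2$. The exits have both capacities equal to $N+1$ and storage $2(N+1)$. Each of $v$ and $w$ has an origin edge with outflow capacity $N$.

The exits never have a queue, and the instantaneous travel time of a ring edge is at most $3$. So at $v$ and at $w$, the share of flow that enters the ring is always at least
$$p:=\mathbb P\big(\beta(\xi_{vt}-\xi_{vw}-\xi_{wt})>3\big)>0.$$
This number does not depend on $N$. Choose $N\ge2/p$, and feed any amount $D>8/p$ into each origin edge at rate $2N$.

As long as both origin edges have queues, (S4) gives
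$$f^+_{vw}\ge pN\varphi_v\ge2f^-_{wv},\qquad f^+_{wv}\ge pN\varphi_w\ge2f^-_{vw}.$$
Thus the cumulative inflow into the two ring edges is at least twice their cumulative outflow. Since they hold at most $4$ units together, their cumulative inflow is at most $8$. The two origin edges therefore release at most $8/p<D$ units in total, and their queues never vanish.

Hence the unique stochastic IDE delivers at most $8/p$ units, however large $D$ is, although both exits are uncongested at all times.

## 6 Conclusion

Stochastic prediction equilibria exist and are unique under spillback, for causal Lipschitz predictions whose cost differences have bounded densities. This holds in all single-commodity networks, and in multi-commodity networks under the conditions of Theorem 4.2(ii). At an ample crossing, the drivers who take unlikely turns couple all traffic streams, which is what makes the storage constraints well-posed. The same drivers can lock a cycle that exact route choice would clear. For one commodity guided by instantaneous travel times, small positive noise gives both uniqueness and freedom from gridlock.

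**Open Questions.** Our proofs need positive backward wave times, so they do not cover the instantaneous spillback of [SVK19]. They also do not cover non-causal predictors. Example 3.10 uses inflow rates with infinitely many jumps, and we do not know whether uniqueness holds at non-ample crossings for piecewise constant demand and Gaussian noise. Finally, Theorem 5.2 gives no rate at which the network empties, and a bound on that rate would be needed to study the price of anarchy.
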